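# A Damping Threshold in Residual-Based Error Bounds for Physics-Informed Neural Networks on Constant-Coefficient ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Huang and Protopapas bound the error of a physics-informed neural network on a stable linear ODE by the maximum residual $R_{\max}$ divided by the product of the decay rates of the equation. This can be too large by a factor exponential in the order. No constant valid for all times can be smaller than $1/\mu$, where $\mu$ is the minimum modulus of the characteristic polynomial on the imaginary axis. We determine how close one can get to $1/\mu$.

Consider real constant-coefficient equations of order at most $n$, with exact initial conditions and all characteristic roots within angle $\theta$ of the negative real axis. The least $K$ for which the error is always at most $KR_{\max}/\mu$ has order $\min\{n^{1/8},(\cos2\theta)^{-1/4}\}$ for $\theta\le\pi/4$. It has order $\sqrt n\,(\log n)^{3\theta/\pi-3/2}$ for each fixed $\theta\in(\pi/4,\pi/2)$. Both results improve the classical factor $2n$, and both come with matching examples.

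## 1 Introduction

A residual-based error bound turns the residual of a neural network, which can be evaluated, into a guarantee on its error, which cannot. For a stable linear ODE with characteristic polynomial $p(s)=\prod_j(s-\lambda_j)$, Liu et al. [2023] prove that every network satisfying the initial conditions has error at most

$$R_{\max}\prod_j\frac1{|\operatorname{Re}\lambda_j|}.\tag{1}$$

Since $|\operatorname{Re}\lambda_j|=\min_{\omega\in\mathbb R}|i\omega-\lambda_j|$, this constant comes from minimizing each factor of $|p(i\omega)|$ separately. Minimizing the product instead gives $1/\mu$, with $\mu=\min_\omega|p(i\omega)|$. The constant $1/\mu$ can be exponentially smaller, and it is the right one for mean-square errors. For pointwise errors it must be multiplied by a correction factor.

Our contribution is the order of this factor for real equations in which every mode has damping ratio at least a given $\zeta>0$. The answer changes abruptly at $\zeta=1/\sqrt2$:

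- Above this value, the factor is bounded independently of the order $n$.
- At this value, it grows like $n^{1/8}$.
- For fixed $\zeta$ below this value, it grows like $\sqrt n$ divided by a power of $\log n$, and we find that power exactly.

Section 2 fixes notation and states the main theorem. Sections 3 and 4 review related work. Section 5 gives the improved error bounds, and Section 6 shows that their orders cannot be improved. Section 7 compares the bounds on an example. The appendices contain the proofs.

## 2 Symbols and Notations

We consider the equation $\mathcal Lv=f$ on $I=[0,T]$, where

$$\mathcal L=p(d/dt),\qquad p(s)=s^n+a_{n-1}s^{n-1}+\dots+a_0,\qquad a_j\in\mathbb R.$$

A smooth network solution $u$ has residual $r=\mathcal Lu-f$ and error $\eta=u-v$. We put $R_{\max}=\max_I|r|$.

The Fourier transform is $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the angle $\theta$ defined below. The same holds for constants named $c$ or $C$.

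### 2.1 Initial Conditions and Damping

We assume throughout that $u$ satisfies the initial conditions exactly, so $\eta^{(k)}(0)=0$ for $k<n$. We also assume that all roots of $p$ lie in the sector

$$S_\theta=\{\lambda\ne0:\ |\arg(-\lambda)|\le\theta\},\qquad0\le\theta<\pi/2.$$

Equivalently, every root has damping ratio $-\operatorname{Re}\lambda/|\lambda|\ge\cos\theta$. The moduli of the roots are unrestricted, so the equation may be arbitrarily stiff.

### 2.2 Error and Error Bound

Let $G$ be the Green's function, which vanishes for $t<0$ and satisfies $\hat G(\omega)=1/p(i\omega)$. Then

$$\eta(t)=\int_0^tG(t-\tau)r(\tau)\,d\tau,\qquad|\eta(t)|\le\|G\|_1R_{\max}.\tag{2}$$

The constant $\|G\|_1$ is the best one valid for all $T$ and $r$, and $\|G\|_1\ge\sup|\hat G|=1/\mu$. Define

$$K(p)=\mu\|G\|_1\ge1,\qquad K_n(\theta)=\sup\{K(p):\ p\text{ real},\ 1\le\deg p\le n,\ \text{all roots in }S_\theta\}.$$

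The number $K(p)$ is unchanged if $p$ is multiplied by a constant or time is rescaled.

**Theorem.** *Let $n\ge2$.*

*(a) There is an absolute constant $c_0>0$ such that, for $0\le\theta\le\pi/4$,*

$$c_0\min\{n^{1/8},(\cos2\theta)^{-1/4}\}\le K_n(\theta)\le\tfrac72\min\{n^{1/8},(\cos2\theta)^{-1/4}\}.$$

*(b) For each fixed $\theta\in(\pi/4,\pi/2)$,*

$$K_n(\theta)\asymp\sqrt n\,(\log n)^{3\theta/\pi-3/2}.$$

The theorem combines Propositions 1–4 below. Table 1 compares it with earlier bounds.

**Table 1: Overview of factors multiplying $R_{\max}/\mu$, for fixed $\theta$.** The column for Eq. 1 gives its value on the example of Section 7.

| Damping ratio $\cos\theta$ | Eq. 1 | Boyd–Doyle | Optimal order |
|---|---|---|---|
| Above $1/\sqrt2$ | $(\sec\theta)^n$ | $2n$ | $1$ |
| Equal to $1/\sqrt2$ | $2^{n/2}$ | $2n$ | $n^{1/8}$ |
| Below $1/\sqrt2$ | $(2\tan\theta)^{n/2}$ | $2n$ | $\sqrt n\,(\log n)^{3\theta/\pi-3/2}$ |

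## 3 Literature Review

Neural solvers for differential equations go back to Lagaris et al. [1998] and were popularized by Raissi et al. [2019]. Liu et al. [2022, 2023] derived error bounds that use only the equation and the residual. Flores et al. [2025] applied these bounds to uncertainty quantification.

More recent work treats rigorous verification [Tanaka and Yatabe, 2026, Mukherjee et al., 2026] and two-sided estimates [Huseynov et al., 2026]. Our question is complementary. We take a valid value of $R_{\max}$ as given and study the constant that multiplies it.

The same constant appears in the theory of Hyers–Ulam stability [Miura et al., 2003]. Boutarfass et al. [2026] study its exact value for a given operator. We study its worst-case size, relative to $1/\mu$, as the order grows.

## 4 Existing Work

The closest general result is the inequality of Boyd and Doyle [1987]; see Zhou et al. [1996] for its continuous-time form. The impulse response $g$ of a stable, strictly proper rational transfer function of degree $n$ satisfies $\|g\|_1\le2n\sup|\hat g|$. Hence $K_n(\theta)\le2n$. To our knowledge, no bound sublinear in $n$ was known for a fixed sector.

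For general transfer functions a sector does not help. A factor $(s-\varepsilon)/(s+\varepsilon)$ has a real pole and preserves $|\hat g|$, yet it adds nearly $2|\hat g(0)|$ to $\|g\|_1$ when $\varepsilon$ is small. Our upper bounds therefore have to use the fact that $1/p$ has no zeros.

Bounds of order $\sqrt n$ are known in other settings. One is discrete-time systems whose poles stay in a fixed smaller disk; see Auxemery et al. [2026]. A sector with unrestricted moduli is not covered by that hypothesis.

Another setting is the $n$-th power of one fixed function, studied for difference schemes by Thomée [1965], Hedstrom [1966] and Brenner et al. [1975]. That theory contains the exponent $1/8$, which arises when a cubic phase meets quartic damping, as in the Lax–Wendroff scheme. Our example for part (a) uses this known mechanism. The new points are the upper bounds, which are uniform over products of different factors at arbitrary scales, and both directions of part (b).

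Our tools are classical: the Carlson–Beurling inequality, van der Corput's lemma, Bode's gain–phase relation, the two-constants argument [Ransford, 1995], and balayage and discretization of potentials [Saff and Totik, 1997].

## 5 Error Bound for Damped Linear ODE

### 5.1 Damping Ratio at Least $1/\sqrt2$

When $\theta\le\pi/4$, the function $|p(i\omega)|$ is smallest at $\omega=0$. Thus $\mu=a_0=\prod_j|\lambda_j|$. Up to a small factor, the real parts in Eq. 1 may then be replaced by moduli.

**Proposition 1.** *If all roots lie in $S_\theta$ with $\theta\le\pi/4$, then for all $t\in I$,*

$$|\eta(t)|\le\|G\|_1R_{\max}\le\frac72\min\{n^{1/8},(\cos2\theta)^{-1/4}\}\,\frac{R_{\max}}{a_0}.\tag{3}$$

The proof is in Appendix B.1. Algorithm 1 combines Eq. 3 with Eq. 1, so it is never looser than Eq. 1.

> **Algorithm 1** Constant Error Bound for Well-Damped Linear ODE
>
> **Input:** Coefficients of $p$ and an upper bound $R_{\max}$ on $|r|$ over $I$
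>
> **Output:** A number $B$ with $|\eta|\le B$ on $I$
>
> **Require:** All roots $\lambda_j$ lie in $S_{\pi/4}$
>
> 1. $\theta\gets\max_j|\arg(-\lambda_j)|$
> 2. $C_{\rm old}\gets\prod_j|\operatorname{Re}\lambda_j|^{-1}$
> 3. $C_{\rm new}\gets\frac7{2a_0}\min\{n^{1/8},(\cos2\theta)^{-1/4}\}$
> 4. **return** $B=\min\{C_{\rm old},C_{\rm new}\}\,R_{\max}$

### 5.2 Damping Ratio Below $1/\sqrt2$

**Proposition 2.** *For fixed $\theta\in(\pi/4,\pi/2)$ and $n\ge2$, we have $K_n(\theta)\lesssim\sqrt n\,(\log n)^{3\theta/\pi-3/2}$.*

The proof is in Appendix B.2. We outline the source of the logarithm, writing $\alpha=\pi/(\pi-2\theta)$.

A frequency band contributes to $\|G\|_1$ only where $\log|p(i\omega)|$ is near its minimum. Its contribution is then the square root of the curvature of the phase. The function $\log|p(i\omega)|$ is analytic in a sector of opening $\pi-2\theta$. As a result, if it is flat on one band, it stays comparatively small over a frequency ratio of about $X=(\log n)^{1/\alpha}$ on both sides. The gain–phase relation then limits the curvature to $n/X^3$.

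## 6 Lower Bound for Damped Linear ODE

### 6.1 Damping Ratio at Least $1/\sqrt2$

**Proposition 3.** *For $\theta\le\pi/4$ and $n\ge2$, we have $K_n(\theta)\ge c_0\min\{n^{1/8},(\cos2\theta)^{-1/4}\}$, with $c_0>0$ absolute.*

The examples are powers of a single oscillator; see Appendix C.1.

### 6.2 Damping Ratio Below $1/\sqrt2$

**Proposition 4.** *For fixed $\theta\in(\pi/4,\pi/2)$ and $n\ge2$, we have $K_n(\theta)\gtrsim\sqrt n\,(\log n)^{3\theta/\pi-3/2}$.*

In these examples every mode has damping ratio exactly $\cos\theta$. The natural frequencies are arranged so that the resonance of each mode is cancelled by the others. This keeps $|p(i\omega)|$ within a constant factor of its minimum on a band where the phase bends strongly. Appendix C.2 gives the construction.

### 6.3 Consequence for Networks

The lower bounds apply to every smooth network $u$ and every $T>0$. Choose $p$ with $K(p)$ close to $K_n(\theta)$. Multiply its roots by a large number, so that nearly all the mass of $|G|$ lies in $[0,T]$. Choose a smooth $r$ with $|r|\le1$ that approximates $\operatorname{sign}G(T-\cdot)$ in $L^1(I)$. Finally, set $f=\mathcal Lu-r$ and take the initial conditions of $u$.

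The network then has residual $r$. By Eq. 2, $\mu|\eta(T)|/R_{\max}$ is as close to $K_n(\theta)$ as we wish. Hence no error bound that depends only on $n$, $\theta$, $\mu$ and $R_{\max}$ can improve on the theorem by more than a constant factor.

## 7 Relevant Examples

Let $n$ be even and $p(s)=(s^2+2s\cos\theta+1)^{n/2}$. The constant in Eq. 1 is $(\sec\theta)^n$. The tighter bound of Liu et al. [2023, Algorithm 2] approaches the same value as $t\to\infty$ when $|r|$ is constant.

Here $\mu=1$ for $\theta\le\pi/4$, and $\mu=(\sin2\theta)^{n/2}$ otherwise. This gives the entries of Table 1. By the theorem, Eq. 1 is exponentially loose for every $\theta>0$. Table 2 evaluates the formulas at the threshold.

**Table 2: Constants multiplying $R_{\max}$ for $(s^2+\sqrt2s+1)^{n/2}$.** The last row is rounded up.

| Order $n$ | 4 | 8 | 20 | 40 |
|---|---|---|---|---|
| Eq. 1 | 4 | 16 | 1,024 | 1,048,576 |
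| Boyd–Doyle | 8 | 16 | 40 | 80 |
| Eq. 3 | 4.2 | 4.6 | 5.1 | 5.6 |

## 8 Conclusion and Future Work

For real constant-coefficient equations with roots in a fixed sector, we have found the optimal order of the error bound in terms of $R_{\max}/\mu$. A factor independent of the order exists exactly when the guaranteed damping ratio exceeds $1/\sqrt2$.

The constants in part (b) are not explicit, and we do not claim that they are uniform in $\theta$. Describing the transition as $\theta$ decreases to $\pi/4$ while $n$ grows is a natural next problem.

## References

- B. Auxemery, A. Borichev, R. Zarouf. Asymptotic sharpness of a Nikolskii type inequality for rational functions in the Wiener algebra. arXiv:2603.03908, 2026.
- J. Boutarfass, I. El-Fassi, L. Oukhtite. The best Ulam constant of the n-th order linear differential operator with constant coefficients. arXiv:2610.21122, 2026.
- S. Boyd, J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters* 9, 1987.
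- P. Brenner, V. Thomée, L. Wahlbin. *Besov Spaces and Applications to Difference Methods for Initial Value Problems.* Springer, 1975.
- P. Flores, O. Graf, P. Protopapas, K. Pichara. Improved uncertainty quantification in physics-informed neural networks using error bounds and solution bundles. *UAI*, 2025.
- G. W. Hedstrom. Norms of powers of absolutely convergent Fourier series. *Michigan Math. J.* 13, 1966.
- I. Huseynov, A. Ahmadova, A. Bashirov. Reliable error estimation for PINNs: lower and upper a posteriori bounds. arXiv:2606.12050, 2026.
- I. Lagaris, A. Likas, D. Fotiadis. Artificial neural networks for solving ordinary and partial differential equations. *IEEE Trans. Neural Networks* 9, 1998.
- S. Liu, X. Huang, P. Protopapas. Evaluating error bound for physics-informed neural networks on linear dynamical systems. arXiv:2207.01114, 2022.
- S. Liu, X. Huang, P. Protopapas. Residual-based error bound for physics-informed neural networks. *UAI*, 2023.
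- T. Miura, S. Miyajima, S.-E. Takahasi. Hyers–Ulam stability of linear differential operator with constant coefficients. *Math. Nachr.* 258, 2003.
- A. Mukherjee, M. Fitzsimmons, D. Del Rey Fernández, J. Liu. Rigorous error certification for neural PDE solvers. arXiv:2603.19165, 2026.
- M. Raissi, P. Perdikaris, G. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.
- T. Ransford. *Potential Theory in the Complex Plane.* Cambridge, 1995.
- E. Saff, V. Totik. *Logarithmic Potentials with External Fields.* Springer, 1997.
- E. Stein. *Harmonic Analysis.* Princeton, 1993.
- K. Tanaka, K. Yatabe. Learn and verify: a framework for rigorous verification of physics-informed neural networks. arXiv:2601.19818, 2026.
- V. Thomée. Stability of difference schemes in the maximum-norm. *J. Differential Equations* 1, 1965.
- K. Zhou, J. Doyle, K. Glover. *Robust and Optimal Control.* Prentice Hall, 1996.

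## Appendix A Two Fourier Inequalities

**Lemma 1 (Carlson–Beurling).** *If $\hat g,\hat g'\in L^2$ and $\tau\in\mathbb R$, then $\|g\|_1^2\le\|\hat g\|_2\,\|(e^{i\tau\omega}\hat g)'\|_2$.*

**Proof.** For $b>0$, Cauchy–Schwarz gives $\|g\|_1^2\le\frac\pi b\big(\|g\|_2^2+b^2\|(t-\tau)g\|_2^2\big)$. Minimize over $b$ and apply Plancherel's theorem. ∎

**Lemma 2.** *Let $g\in L^1$. Let $\Psi$ be real and smooth on a bounded interval $J$, with $|\Psi''|\ge\Lambda>0$. Then*

$$\|g\|_1\ge\frac{\sqrt\Lambda}8\Big|\int_J\hat g(\omega)e^{i\Psi(\omega)}d\omega\Big|.$$

**Proof.** The integral equals $\int g(t)\int_Je^{i(\Psi(\omega)-\omega t)}d\omega\,dt$. By van der Corput's lemma [Stein, 1993, Chapter VIII], the inner integral has modulus at most $8\Lambda^{-1/2}$. ∎

## Appendix B Proof of Propositions in Section 5

### B.1 Proof of Proposition 1

Put

$$z_j=-1/\lambda_j,\qquad\varrho_j=|z_j|,\qquad\kappa_j=\cos(2\arg z_j)\ge\cos2\theta\ge0,\qquad y_j=|\omega|\varrho_j.$$

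Let $H(\omega)=a_0/p(i\omega)=\prod_j(1+i\omega z_j)^{-1}$. The roots are closed under conjugation, so $|H|=e^{-\phi}$ with

$$\phi=\tfrac14\sum_j\log D_j,\qquad D_j=|1+i\omega z_j|^2|1+i\omega\bar z_j|^2=1+2\kappa_jy_j^2+y_j^4.$$

In particular $\mu=a_0$. Note that $D_j\ge(1+\kappa_jy_j^2)^2$ and $D_j\ge1+y_j^4$.

Rescale time so that $\max\{\sum\kappa_j\varrho_j^2,\ \sum\varrho_j^4\}=1$. Whichever sum equals 1, we get $\prod D_j\ge1+\omega^4$. Hence

$$e^{-\phi}\le\min\{1,|\omega|^{-1}\},\qquad\|H\|_2\le2.\tag{4}$$

Moreover $\sum\varrho_j^2\le M^2$, where $M^2=\min\{\sqrt n,1/\cos2\theta\}\ge1$.

Let $\tau=\sum z_j\in\mathbb R$ and $\tilde H=e^{i\tau\omega}H$. Averaging each term with that of the conjugate root gives

$$\frac{\tilde H'}{\tilde H}=-\omega\sum_j\frac{z_j^2}{1+i\omega z_j}=-\omega\sum_j\frac{\operatorname{Re}z_j^2+i\omega\varrho_j^2\operatorname{Re}z_j}{(1+i\omega z_j)(1+i\omega\bar z_j)}.$$

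Therefore $|\tilde H'|\le e^{-\phi}(\Sigma_1+\Sigma_2)$, where

$$\Sigma_1=|\omega|\sum_j\frac{\kappa_j\varrho_j^2}{\sqrt{D_j}},\qquad\Sigma_2=\sum_j\frac{\varrho_jy_j^2}{\sqrt{D_j}}.$$

We have $\Sigma_1\le|\omega|$. The inequality $x/(1+x)\le\log(1+x)$ also gives $\Sigma_1\le2\phi/|\omega|$. Thus $e^{-\phi}\Sigma_1\le\min\{|\omega|,|\omega|^{-1}\}$, whose $L^2$ norm is $\sqrt{8/3}$.

By Cauchy–Schwarz, $\Sigma_2^2\le M^2\sum_jy_j^4/(1+y_j^4)\le4M^2\phi$. Since $\phi e^{-\phi/2}\le2/e$, Eq. 4 gives

$$\|e^{-\phi}\Sigma_2\|_2^2\le\frac8eM^2\int e^{-3\phi/2}d\omega\le\frac{48}eM^2.$$

So $\|\tilde H'\|_2\le6M$. Lemma 1 yields $K(p)^2\le12M$, and $\sqrt{12}<7/2$. ∎

### B.2 Proof of Proposition 2

Fix $\theta\in(\pi/4,\pi/2)$. Put $\gamma=\pi/2-\theta$ and $\alpha=\pi/(2\gamma)$. The claim is $K(p)\lesssim\sqrt n\,(\log n)^{-3/(2\alpha)}$.

#### B.2.1 Gain and Phase

Divide $p$ by $\mu$, so that $\min|p(i\omega)|=1$. Let $W=\log p$ outside $S_\theta$, with the branch that is real on the positive axis. For real $\omega$ and $t>0$, write

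$$W(i\omega)=\phi(\omega)+i\psi(\omega),\qquad P(t)=W(t),\qquad\nu(t)=\sum_j\frac t{t+|\lambda_j|}\le n.$$

The function $\phi$ is even and nonnegative. Applying Poisson's formula to each $\log|s-\lambda_j|$ gives the gain–phase relation

$$W(s)=\frac2\pi\int_0^\infty\frac{s\,\phi(y)}{s^2+y^2}\,dy,\qquad\operatorname{Re}s>0.\tag{5}$$

Thus $P>0$ and $P(t)/t$ is decreasing. Since $P'(t)=\sum\operatorname{Re}(t-\lambda_j)^{-1}$, the function $P$ is increasing and

$$\nu(t)\asymp tP'(t)\le P(t).\tag{6}$$

Likewise $\nu$ is increasing and $\nu(t)/t$ is decreasing.

For $\operatorname{Re}s\ge0$ we have $|s-\lambda_j|\ge\sin(\gamma/2)(|s|+|\lambda_j|)$. Hence, for such $s$,

$$|s^kW^{(k)}(s)|\lesssim\nu(|s|)\quad(k=1,2,3),\qquad|W(s)-P(|s|)|\lesssim\nu(|s|).\tag{7}$$

The second estimate follows by integrating $W'$ along a circular arc. Taking $s=it$ in it gives

$$\phi(t)\le P(t)/2\quad\Longrightarrow\quad P(t)\lesssim\nu(t)\le n.\tag{8}$$

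Finally, $\phi(\omega)=\frac12(W(i\omega)+W(-i\omega))$ extends holomorphically to the sector $V=\{|\arg\omega|<\gamma\}$. Since $|\omega^2+\lambda_j^2|\le|\omega|^2+|\lambda_j|^2\le\big||\omega|-\lambda_j\big|^2$, we have

$$\operatorname{Re}\phi(\omega)\le P(|\omega|),\qquad\omega\in V.\tag{9}$$

#### B.2.2 Flatness Spreads

Let $J=[1/e,e]$. For $y>0$, write $y^*=\max\{y,1/y\}$.

**Lemma 3.** *Suppose $\phi\le n^{-1/4}P$ on a compact set $E\subset J$ with $\int_Ed\omega/\omega=\delta>0$. There is $c>0$ such that, whenever $0<X^\alpha\le c\log n/\log(3/\delta)$,*

$$\phi(y)\lesssim P(y)\exp\big(-(X/y^*)^\alpha\big)\qquad\text{for all }y>0.\tag{10}$$

**Proof.** For $\omega\in V$, the Poisson kernel satisfies

$$\frac{\operatorname{Re}\omega}{|\omega-iy|^2}\ge\frac{\cos\gamma}2\cdot\frac{|\omega|}{|\omega|^2+y^2}.$$

Hence $\operatorname{Re}W(\omega)\ge P(|\omega|)/3$. Also $|W(\omega)|\lesssim P(|\omega|)$, by Eqs. 6 and 7.

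By Eq. 9, $\operatorname{Re}(6W-\phi)\ge P(|\omega|)$ on $V$. Therefore

$$F=\frac\phi{6W-\phi}=\frac{6W}{6W-\phi}-1$$

is holomorphic on $V$ and bounded by a constant $C\ge1$. On the positive axis, $\phi/(6P)\le F\le\phi/(5P)$.

Put $\omega=e^\sigma$, so that $V$ becomes the strip $|\operatorname{Im}\sigma|<\gamma$. Its Green's function with a real pole $\sigma'$ is $\log|\coth(\alpha(\sigma-\sigma')/2)|$. Define

$$U(\sigma)=\frac1\delta\int_{\log E}\log\Big|\coth\frac{\alpha(\sigma-\sigma')}2\Big|\,d\sigma'.$$

This function is continuous, is harmonic off $\log E$, and tends to zero at the boundary of the strip and at infinity. The kernel is at most $\log^+|\sigma-\sigma'|^{-1}+O(1)$, so $\sup U\lesssim\log(3/\delta)$. For real $\sigma$, the inequality $\log\coth(x/2)\ge2e^{-x}$ gives $U(\sigma)\gtrsim e^{-\alpha|\sigma|}$.

Now consider

$$\log\frac{|F(e^\sigma)|}C+\frac{\log n}4\cdot\frac{U(\sigma)}{\sup U}.$$

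It is subharmonic off $\log E$. Its upper limits are nonpositive on $\log E$, on the boundary of the strip and at infinity. By the maximum principle it is nonpositive everywhere. Taking $\sigma=\log y$ gives Eq. 10. ∎

#### B.2.3 Flatness Limits the Curvature of the Phase

**Lemma 4.** *If Eq. 10 holds with $X$ larger than a constant depending on $\theta$, then*

$$P(1)\lesssim n/X,\qquad\sup_J\big(|\phi'|+|\psi''|\big)\lesssim P(1)/X^2.$$

**Proof.** Let $Y=X/C$. By Eq. 10, we can choose the constant $C$ so large that

$$\int_{1/Y}^Y\frac{\phi(y)}{P(y)}\frac{dy}y\le\frac14,\qquad\phi(Y)\le\frac{P(Y)}2.$$

Write $Q(t)=P(t)/t$. Evaluate Eq. 5 at $s=1/Y$ and split the integral into three parts:

- On $[0,1/Y]$, use $\phi\le P(1/Y)$.
- On $[1/Y,Y]$, use $P(y)\le yQ(1/Y)$.
- On $[Y,\infty)$, use $y^{-2}\le2/(Y^2+y^2)$.

This gives

$$Q(1/Y)\le\tfrac12Q(1/Y)+\tfrac1{2\pi}Q(1/Y)+2Q(Y).$$

Hence $Q(1/Y)\le6Q(Y)$. By Eq. 8 and the monotonicity of $Q$, we get $P(1)\le6P(Y)/Y\lesssim n/X$. We also get $Q(1/Y)\le6P(1)$, and therefore

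$$P(y)\le6P(1)\max\{y,1/Y\}\qquad\text{for all }y>0.\tag{11}$$

Let $\omega\in J$ and $s=X^{-2}+i\omega$. By Eqs. 6 and 7, $|W''(i\omega)-W''(s)|\lesssim P(1)X^{-2}$. Differentiating Eq. 5 gives

$$W''(s)=\frac4\pi\int_0^\infty\frac{s(s^2-3y^2)}{(s^2+y^2)^3}\,\phi(y)\,dy.$$

On $[1/10,10]$ the kernel is $O(X^6)$, while $\phi\lesssim P(1)e^{-(X/10)^\alpha}$. This range contributes $O(P(1)X^{-2})$.

Elsewhere the kernel is $O((1+y)^{-4})$. By Eqs. 10 and 11, that range contributes at most a constant times

$$P(1)\Big(Y^{-2}+\int_0^1y\,e^{-(Xy)^\alpha}dy+\int_1^\infty y^{-3}e^{-(X/y)^\alpha}dy\Big)\lesssim P(1)X^{-2}.$$

Thus $|\phi''|+|\psi''|\lesssim P(1)X^{-2}$ on $J$.

Finally, Eq. 10 gives $0\le\phi\lesssim P(1)X^{-2}$ on $J$. By the mean value theorem, $|\phi'|\lesssim P(1)X^{-2}$ at some point of $J$. The bound on $\phi''$ extends this to all of $J$. ∎

#### B.2.4 Summation over Frequency Bands

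Let $\omega_0=(\sum_j|\lambda_j|^{-1})^{-1}$, $\omega_k=e^k\omega_0$, $J_k=\omega_kJ$ and $P_k=P(\omega_k)$. Since $\omega_0\le\min|\lambda_j|$, we have $\nu(\omega_0)\ge1/2$. Eq. 6 then gives $P_k\gtrsim k$.

For $k\ge1$, let $\chi_k(\omega)=(1-|\log(\omega/\omega_k)|)_+$ for $\omega>0$, and $\chi_k=0$ otherwise. Let $\chi_0(\omega)=1-\sum_{k\ge1}\chi_k(|\omega|)$. Define $G_k$ by $\hat G_k=\chi_k\hat G$. Because $G$ is real,

$$\|G\|_1\le\|G_0\|_1+2\sum_{k\ge1}\|G_k\|_1.$$

We have $|\hat G|\le1$ and $|\hat G'|\lesssim1/\omega_0$, so Lemma 1 gives $\|G_0\|_1\lesssim1$. For $k\ge1$, Lemma 1 with $\tau=\psi'(\omega_k)$ gives

$$\|G_k\|_1\lesssim w_k\sqrt{1+m_k},\qquad w_k^2=\int_{J_k}e^{-2\phi}\frac{d\omega}\omega,\qquad m_k=\sup_{J_k}\big(|\omega\phi'|+|\omega^2\psi''|\big).$$

Here $w_k\le\sqrt2$, and $1+m_k\lesssim P_k$ by Eqs. 6 and 7.

Call $k$ *active* if $\phi\le P/2$ somewhere on $J_k$. If $k$ is not active, then $w_k\lesssim e^{-P_k/(2e)}$. Since $P_k\gtrsim k$, all inactive bands together contribute $O(1)$.

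If $k$ is active, Eq. 8 gives $P_k\lesssim\nu(\omega_k)\le n$. Eq. 6 then gives $P_{k+1}\ge(1+c)P_k$. Consequently, for every $x>0$,

$$\sum_{k\text{ active},\ P_k\le x}\sqrt{P_k}\lesssim\sqrt x.\tag{12}$$

This already proves $K(p)\lesssim\sqrt n$, so we may assume that $n$ is large. By Eq. 12, the active bands with $P_k\le\sqrt n$ contribute $O(n^{1/4})$.

For each remaining active band, let $\delta_k\le2$ be the $d\omega/\omega$-measure of $\{\omega\in J_k:\phi\le n^{-1/4}P\}$. On the rest of $J_k$ we have $\phi\ge n^{1/4}/e$. Hence

$$w_k^2\lesssim\max\{\delta_k,(\log n)^{-3}\}.$$

By Eq. 12, the bands with $\delta_k\le(\log n)^{-3}$ contribute $O(\sqrt n\,(\log n)^{-3/2})$.

Sort the other bands into classes $2e^{-l-1}<\delta_k\le2e^{-l}$, where $0\le l\le3\log\log n+1$. For a band in class $l$, rescale so that $\omega_k=1$. Apply Lemmas 3 and 4 with

$$X_l=\big(c\log n/(l+2)\big)^{1/\alpha},$$

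which is large when $n$ is large. We get $P_k\lesssim n/X_l$ and, since $P_k>\sqrt n$, also $1+m_k\lesssim P_k/X_l^2$. By Eq. 12, class $l$ contributes at most a constant times

$$e^{-l/2}X_l^{-1}\sqrt{n/X_l}\asymp e^{-l/2}(l+2)^{3/(2\alpha)}\sqrt n\,(\log n)^{-3/(2\alpha)}.$$

The sum over $l$ converges. All the earlier contributions are of smaller order, since $3/(2\alpha)<3/4$. ∎

## Appendix C Proof of Propositions in Section 6

For $\operatorname{Re}s\ge0$, define

$$w(s)=\log(1+se^{i\theta})+\log(1+se^{-i\theta})=\log(1+2s\cos\theta+s^2).$$

For real $\omega$, we have $\operatorname{Re}w(i\omega)=\log|1+\omega^2e^{2i\theta}|$.

### C.1 Proof of Proposition 3

Let $\kappa=\cos2\theta$. If $\theta<\pi/5$, then $\kappa^{-1/4}<2$ and the bound $K_n\ge1$ suffices.

Otherwise take $N=\lfloor\min\{n/2,\kappa^{-2}\}\rfloor\ge1$ and $p=e^{Nw}$. Then $\mu=1$. Uniformly in $\theta$, the Taylor series of $w$ gives

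$$\frac{d^2}{d\omega^2}\operatorname{Im}w(i\omega)=-4\omega\cos3\theta+O(\omega^3).$$

Since $\cos3\theta<-0.3$, this is at least $\omega$ on $[0,c_1]$, for an absolute constant $c_1\in(0,1]$.

Put $h=c_1N^{-1/4}$. On $[h/2,h]$,

$$\log|p(i\omega)|=\tfrac N2\log(1+2\kappa\omega^2+\omega^4)\le\tfrac32.$$

Apply Lemma 2 on this interval with $\Psi=N\operatorname{Im}w(i\omega)$. It gives

$$K(p)\ge\tfrac18\sqrt{Nh/2}\cdot e^{-3/2}\,h/2,$$

which is an absolute constant times $N^{1/8}$. ∎

### C.2 Proof of Proposition 4

Fix $\theta\in(\pi/4,\pi/2)$, and keep $\gamma$ and $\alpha$ from Appendix B.2. Put

$$\rho=\frac\pi{4\theta}\in\big(\tfrac12,1\big),\qquad b=\frac\alpha2>1.$$

#### C.2.1 A Continuous Distribution of Roots

**Lemma 5.** *There is a continuous function $\beta$ on $\mathbb R$, with $0\le\beta(\xi)\lesssim e^{-\rho|\xi|}$, such that*

$$W_0(s)=\int w(se^{-\xi/2})\,\beta(\xi)\,d\xi$$

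*has the following properties. Write $W_0(i\omega)=\phi_0(\omega)+i\psi_0(\omega)$.*

*(i) $0<\phi_0(\omega)\le2\omega^2\exp(-|\omega|^{-\alpha})$ for $\omega\ne0$.*

*(ii) $\psi_0''(\omega)\gtrsim\omega$ for all sufficiently small $\omega>0$.*

**Proof.** Put $\omega^2=e^x$. Then $\phi_0(\omega)=(k*\beta)(x)$, where

$$k(x)=\operatorname{Re}\ell(x+2i\theta),\qquad\ell(x)=\log(1+e^x).$$

The transform of $\ell''(x)=\frac14\cosh^{-2}(x/2)$ is $\pi q/\sinh\pi q$. Shifting the contour gives

$$\widehat{k''}(q)=\frac{\pi q\cosh2\theta q}{\sinh\pi q}.$$

We shall use the following observation. If $|\beta(\xi)|\lesssim e^{-\rho|\xi|}$, then $(k*\beta)(x)\to0$ as $x\to-\infty$, by dominated convergence. So $k*\beta$ equals any function that has the same second derivative and also vanishes at $-\infty$.

*Step 1: a positive density.* The function $\beta_0(\xi)=1/(4\theta\cosh\rho\xi)$ has transform $1/\cosh2\theta q$. Hence $k*\beta_0=\ell$. For $A\ge1$, set

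$$\ell_A(x)=A\log(1+e^x/A),\qquad\beta_A(\xi)=A\beta_0(\xi-\log A).$$

Then

$$k*\beta_A=\ell_A,\qquad\beta_A(\xi)\ge\frac{A^{1-\rho}}{4\theta}e^{-\rho|\xi|}.\tag{13}$$

*Step 2: a correction.* On the strip $|\operatorname{Im}x|\le2\gamma<\pi/2$, define

$$\Theta(x)=(1+e^{-x})^{-3b}\exp(-e^{-bx}),\qquad g=\ell_A\,(1-\Theta)^2.$$

Since $2\gamma b=\pi/2$, we have $|\exp(-e^{-bx})|\le1$ on the strip. For derivatives of order $0\le j\le3$, the following estimates hold on the strip:

- $\Theta^{(j)}=O(1)$ when $\operatorname{Re}x\le0$, because each derivative costs at most a factor $e^{-b\operatorname{Re}x}$.
- $(1-\Theta)^{(j)}=O(e^{-\operatorname{Re}x})$ when $\operatorname{Re}x\ge0$, because $b>1$.
- $\ell_A^{(j)}=O(e^{\operatorname{Re}x})$, uniformly in $A$.

Thus $g^{(j)}=O(e^{-|\operatorname{Re}x|})$, uniformly in $A$.

Fix $\rho'\in(\rho,1)$. Move the Fourier integral of $g$ to an edge of the strip and integrate by parts three times. This shows that $\hat g$ is holomorphic on $|\operatorname{Im}q|\le\rho'$, where it satisfies

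$$|\hat g(q)|\lesssim e^{-2\gamma|\operatorname{Re}q|}(1+|q|)^{-3}.$$

Define a real continuous function $\tilde\beta$ by

$$\widehat{\tilde\beta}(q)=-\frac{q\,\hat g(q)\sinh\pi q}{\pi\cosh2\theta q}.$$

Since $\pi-2\theta=2\gamma$, the right side is $O(|q|^{-2})$ at infinity in the strip $|\operatorname{Im}q|\le\rho'$. Its only possible singularities there are simple poles at $\pm i\rho$, with residues bounded uniformly in $A$. Shifting the inversion contour to $\operatorname{Im}q=\pm\rho'$ gives

$$|\tilde\beta(\xi)|\le Ce^{-\rho|\xi|},\qquad\text{with }C\text{ independent of }A.$$

By construction $k''*\tilde\beta=g''$, so $k*\tilde\beta=g$.

*Step 3: positivity.* Because $\rho<1$, Eq. 13 lets us fix $A$, depending only on $\theta$, so large that $\beta=\beta_A-\tilde\beta\ge0$. Then

$$\phi_0=\ell_A-g=\ell_A\,\Theta\,(2-\Theta).$$

For real $x$ we have $0<\ell_A\le\omega^2$ and $0<\Theta\le\exp(-|\omega|^{-\alpha})$. This proves (i).

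*Step 4: the phase.* Eq. 5 holds for $w$. By Fubini's theorem it also holds for $W_0$ and $\phi_0$. Use the identity

$$\frac s{s^2+y^2}=\frac s{y^2}-\frac{s^3}{y^4}+\frac{s^4}{y^4}\cdot\frac s{s^2+y^2}.$$

It gives $W_0(s)=b_1s-b_3s^3+s^4W_1(s)$, where

$$b_3=\frac2\pi\int_0^\infty\frac{\phi_0(y)}{y^4}\,dy>0$$

and $W_1$ is the integral in Eq. 5 applied to $\phi_0(y)/y^4$.

By the explicit formula in Step 3, $\phi_0(y)/y^4$ is smooth on $\mathbb R$ and all its derivatives are integrable. So its Fourier transform decays rapidly. Up to a constant factor, $W_1$ is the Laplace transform of that Fourier transform, so $W_1$ is smooth up to the imaginary axis. Therefore $\psi_0''(\omega)=6b_3\omega+O(\omega^2)$, which proves (ii). ∎

#### C.2.2 Rounding to a Polynomial

Let $N$ be large. Put $h=(\log N)^{-1/\alpha}$ and $D(\xi)=\int_{-\infty}^\xi\beta$. By Lemma 5(i),

$$N\phi_0\ge0\ \text{ on }\mathbb R,\qquad N\phi_0\le2\ \text{ on }[0,h].\tag{14}$$

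Define the nondecreasing integer-valued function

$$\mathcal N(\xi)=\begin{cases}\lfloor ND(\xi)\rfloor,&\xi<2\log h,\\ \lceil ND(\xi)\rceil,&\xi\ge2\log h.\end{cases}$$

Let $\xi_1,\xi_2,\dots$ be its finitely many jump points, repeated according to the size of the jump. Set

$$p(s)=\prod_j\big(1+2se^{-\xi_j/2}\cos\theta+s^2e^{-\xi_j}\big).$$

This polynomial is real and has degree at most $2ND(\infty)+2$. Its roots are $-e^{\xi_j/2\pm i\theta}\in S_\theta$.

Write $\log p=NW_0+Z$ and $\Delta=\mathcal N-ND$. Then $|\Delta|\le1$, and $\Delta$ decays exponentially at $-\infty$. Integration by parts gives

$$Z(s)=\frac12\int\Delta(\xi)\,z\,w'(z)\,d\xi,\qquad z=se^{-\xi/2}.$$

For $\operatorname{Re}z\ge0$, both $zw'(z)-2\cdot\mathbf 1_{|z|>1}$ and $z(zw'(z))'$ are $O(\min\{|z|,|z|^{-1}\})$. Hence, uniformly in $N$ and for $\operatorname{Re}s\ge0$, $s\ne0$,

$$Z(s)=\int_{-\infty}^{2\log|s|}\Delta(\xi)\,d\xi+O(1),\qquad|sZ'(s)|\lesssim1.\tag{15}$$

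By our choice of rounding, $\Delta\le0$ to the left of $2\log h$ and $\Delta\ge0$ to the right. So the integral in Eq. 15 is smallest at $|s|=h$. Together with Eq. 14, this gives

$$\mu\gtrsim e^{\operatorname{Re}Z(ih)}.\tag{16}$$

#### C.2.3 The Norm of the Green's Function

By Eq. 15, there is $c\in(0,1/2)$ such that $|Z(i\omega)-Z(ih)|\le1$ on $J'=[(1-c)h,h]$.

Take $\Psi=N\psi_0$. By Lemma 5(ii), $\Psi''\gtrsim Nh$ on $J'$ when $N$ is large. Also $\hat Ge^{i\Psi}=e^{-N\phi_0-Z(i\omega)}$. By Eq. 14,

$$\operatorname{Re}\big(e^{Z(ih)}\,\hat G\,e^{i\Psi}\big)\ge e^{-3}\cos1\qquad\text{on }J'.$$

Lemma 2 and Eq. 16 now give

$$K(p)=\mu\|G\|_1\gtrsim h\sqrt{Nh}=\sqrt N\,(\log N)^{-3/(2\alpha)}.$$

For large $n$, choose $N=\lfloor(n-2)/(2D(\infty))\rfloor\asymp n$, so that $\deg p\le n$. For the remaining values of $n$, use $K_n(\theta)\ge1$. Since $3/(2\alpha)=3/2-3\theta/\pi$, the proposition follows. ∎
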